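# Panprediction from an ERM Oracle: Optimal Rates, Loss by Loss

Claude

*Autonomous unpublished manuscript*

## Abstract

A panpredictor is one probability predictor that can be post-processed to compete with a hypothesis class under many losses and on many groups. The known sample-optimal constructions enumerate a cover of the groups and hypotheses. Balakrishnan, Haghtalab, Hsu, Lee, and Zhao asked whether a learner restricted to an empirical risk minimization (ERM) oracle needs more data. We show that it does not: $\tilde O(d/\varepsilon^2)$ samples suffice, where $d$ is the combined dimension of the two classes. The predictor is deterministic, and the bound does not depend on the size of the smallest group.

The same predictor adapts to each downstream problem. It has a small-loss guarantee for every loss of bounded variation. For every proper loss with bounded curvature and few modes, it attains that loss's own minimax rate up to logarithmic factors, including $\tilde O(d/(nP_g))$ for square loss on a group of mass $P_g$. We also show where oracle efficiency does cost samples. For a family of reparametrized square losses, oracle-efficient learners need $\tilde\Theta(d/\varepsilon^{3/2})$ samples, whereas $\tilde O(d/\varepsilon+\varepsilon^{-3/2})$ suffice with unlimited computation. Our adaptive predictor calls the oracle when it is evaluated. A variant avoids these calls and keeps the $\varepsilon^{-2}$ rate.

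## 1 Introduction

Consider a utility that estimates the probability that each transformer in its network will fail within a year. A maintenance crew turns these estimates into inspection decisions and pays for each wrong decision. An insurer uses them to set prices and scores them by square loss. Each user cares about a different part of the network, described by some combination of age, make, and location.

Panprediction [1] promises that one model can serve all of these users. Two obstacles remain. First, the combinations of attributes and candidate models are too numerous to list. The utility has a routine that fits a model to data, but the sample-optimal algorithms keep a weight for every group and hypothesis in a cover. Second, the promised error is of order $n^{-1/2}$ for everyone. The insurer could have obtained error of order $n^{-1}$ by training alone.

> *Can a learner that only fits models to data produce one predictor that gives each user the rate they could have obtained alone?*

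The worst-case version of this question is the second open problem of [1], which asks for the sample complexity of oracle-efficient panprediction. Their first problem, on deterministic predictors, was solved by Noarov and Roth [2]. Their third, on multi-class labels, has a negative answer [3]. We solve the second and then answer the stronger question above.

Formally, let $d$ be the sum of the dimensions of the group class and the hypothesis class. The table gives the number of samples needed for conditional excess risk $\varepsilon$ on every group of mass at least $\gamma$, up to logarithmic factors. One learner attains every entry of the last column, without knowing $\varepsilon$, $\gamma$, or the loss.

| Downstream losses | Unlimited computation | Polynomially many ERM calls |
|---|---|---|
| All losses of bounded variation | $d/(\gamma\varepsilon^2)$ | $d/(\gamma\varepsilon^2)$ |
| The same, when some hypothesis has zero loss on the group | $d/(\gamma\varepsilon)$ | $d/(\gamma\varepsilon)$ |
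| Square loss and clipped log loss | $d/(\gamma\varepsilon)$ | $d/(\gamma\varepsilon)$ |
| Any $O(1)$-modal proper loss | its own minimax rate | the same rate |
| The family of Theorem 5.2, with $\gamma=1$ and $d\ge\varepsilon^{-1/2}$ | $d/\varepsilon$ | $d/\varepsilon^{3/2}$ |

Our results rest on a reduction to a binary problem that we call *sign prediction*. We find the predicted probability by binary search. Each step decides whether the label mean is above or below a pivot, and we require only that no test can profit by reversing the decision. Fast rates follow if the error of a test scales with its variance *on the points where it disagrees with our decision*.

This disagreement set depends on the predictor, whereas perturbation-based oracle methods need to know in advance where to place their noise. Our main algorithmic idea is a *doubling race*. At each point, both decisions start with a tiny probability, and a sequence of oracle-efficient learners votes on which one to double. The stakes of each vote are fixed before its learner is trained, and they never exceed the final probability of the decision. This turns a variance bound fixed in advance into one that depends on the predictor, at polylogarithmic cost.

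### 1.1 Related Works

**Omniprediction and panprediction.** Omniprediction [4] is the case of a single group. Okoroafor, Kleinberg, and Kim [5] gave randomized oracle-efficient omnipredictors at the $\varepsilon^{-2}$ rate. Gibbs and Tibshirani [6] obtained deterministic ones for proper losses by combining predictors for threshold losses. Our reduction also passes through thresholds, using the classical mixture representation of proper losses [7, 8]. Balakrishnan et al. [1] learn randomized panpredictors with $\tilde O(d/(\gamma\varepsilon^2))$ samples, where $\gamma$ is the smallest group mass and the allowed error is $\varepsilon/\sqrt{P_g}$. Noarov and Roth [2] obtain the $\varepsilon^{-2}$ rate deterministically. Both work with an explicit finite family of tests.

**Multi-group learning.** Tosh and Hsu [9] gave a sample-optimal algorithm that enumerates the classes and an oracle-based one with rate $\varepsilon^{-3}$. Deng, Hsu, and Liu [10] studied oracle-efficient online algorithms. The closest work to ours is by Okoroafor [11], who obtains $\tilde O(d/\varepsilon^2)$ samples with an oracle for one binary classification loss. That guarantee does not adapt to group size: conditional error $\varepsilon$ costs $\tilde O(d/(\gamma^2\varepsilon^2))$ samples. Fast rates are known under group realizability [9, 12] and Bernstein conditions [13]. Ardeshir et al. [12] asked for an oracle-efficient algorithm in the realizable case, and [11] gives one when the groups containing each point can be listed.

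**Simultaneous fast rates and calibration.** Chernov and Vovk [14] obtained fast rates for finitely many mixable losses at once. Recent work studies online omniprediction for all mixable proper losses [15], and loss-adaptive regret against constant forecasts [16, 17]. Our contribution is to obtain loss-adaptive rates from an offline oracle, on overlapping groups, with a deterministic predictor. Okoroafor [18] showed that ERM access increases the sample complexity of multicalibration. Theorem 5.2 gives a gap of this kind for excess risk itself.

**Techniques.** Our base learner combines random playout [19], offset Rademacher complexity [20], and the sleeping-experts voting rule also used in [11]. We convert its leave-one-out guarantee by the forward and reverse martingale method of Aden-Ali et al. [21]. Our derandomization follows [2, 11] in treating frequent contexts separately. We add a truncation step to preserve fast rates.

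## 2 Models and Preliminaries

Contexts lie in a set $\mathcal X\subseteq\{0,1\}^B$, and $D$ is an unknown distribution on $\mathcal X\times\{0,1\}$. The length $B$ affects only running time. A group is a function $g:\mathcal X\to\{0,1\}$, with mass $P_g=\mathbb E[g(x)]$. Actions lie in $[0,1]$. As in [1], hypotheses are quantized: each $h\in\mathcal H$ takes values in a known set $A\subset[0,1]$ of size $M$.

We write $\sigma^2(v)=v(1-v)$. The letters $c,C$ denote absolute constants. The notation $\tilde O$ hides factors polylogarithmic in $n,d,M,1/\delta$ and the accuracy parameters.

### 2.1 Oracle-Efficient Panprediction

**Assumption 1.** Losses belong to $\mathcal L_{\rm BV}$, the class of functions $\ell:[0,1]\times\{0,1\}\to[0,1]$ for which both $\ell(\cdot,0)$ and $\ell(\cdot,1)$ have total variation at most $1$.

This is the class of [1] after adding a constant to each $\ell(\cdot,y)$. Write $\ell(a,v)=v\ell(a,1)+(1-v)\ell(a,0)$. As in [1], we assume a minimizer $k_\ell(v)\in\arg\min_a\ell(a,v)$ exists, and we fix one.

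**Assumption 2.** $\mathcal G$ has VC dimension at most $d_G$, and the restriction of $\mathcal H$ to each group has pseudo-dimension at most $d_H$. We set $d=d_G+d_H\ge1$.

For a predictor $p:\mathcal X\to[0,1]$ and a group with $P_g>0$, define
$$
\mathrm{OPT}_{\ell,g}=\min_{h\in\mathcal H}\mathbb E[\ell(h(x),y)\mid g(x)=1],\qquad
\mathrm{Exc}_{\ell,g}(p)=\mathbb E[\ell(k_\ell(p(x)),y)\mid g(x)=1]-\mathrm{OPT}_{\ell,g}.
$$
Following [1], $p$ is an *$\varepsilon$-panpredictor* if $\mathrm{Exc}_{\ell,g}(p)\le\varepsilon/\sqrt{P_g}$ for all $\ell\in\mathcal L_{\rm BV}$ and $g\in\mathcal G$.

**Definition 2.1 (ERM oracle).** Given points $x_i$ and tables $c_i:A\to\mathbb R$, the oracle returns a pair $(g,h)\in\mathcal G\times\mathcal H$ maximizing $\sum_i g(x_i)\,c_i(h(x_i))$, with ties broken by a fixed rule. A learner is *oracle-efficient* if it accesses the classes only through the oracle and the pairs it returns, and if both training and evaluation of its predictor take time polynomial in $n,d,M,B,\log(1/\delta)$.

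For binary hypotheses this is the pair oracle of [11]. For $\mathcal G=\{\mathcal X\}$ it is ERM with a loss specified per example. The definition allows oracle calls during evaluation; Theorem 6.1 gives a predictor that makes none.

Next we define the rate that belongs to a loss. Let $R_\ell(q,v)=\ell(k_\ell(v),q)-\ell(k_\ell(q),q)$ be the cost of acting on $v$ when the truth is $q$.

**Definition 2.2 (Modulus).** For $\alpha>0$,
$$
\omega_\ell(\alpha)=\sup_{v\in(0,1),\ 0<|z|\le1}R_\ell\big(v+z\sigma^2(v),\,v\big)\cdot\min\Big\{1,\frac{\alpha}{z^2\sigma^2(v)}\Big\}.
$$

Here $z^2\sigma^2(v)$ is the $\chi^2$-divergence between the two Bernoulli laws. Two-point quantities of this kind are standard in the theory of aggregation [22]. Proposition 5.1 shows that no learner beats $\omega_\ell(d/(nP_g))$ by more than a constant factor, even if it knows $\ell$. For small $\alpha$, the modulus is $\Theta(\sqrt\alpha)$ for zero-one loss and $\Theta(\alpha)$ for square loss. It is nondecreasing, and $\omega_\ell(K\alpha)\le K\omega_\ell(\alpha)$ for $K\ge1$.

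**Definition 2.3 (Modal and smooth losses).** The proper loss with *curvature* $w\ge0$ is
$$
\ell(v,0)=\int_0^v\theta\, w(\theta)\,d\theta,\qquad \ell(v,1)=\int_v^1(1-\theta)\,w(\theta)\,d\theta,\qquad k_\ell(v)=v.
$$
It is *$k$-modal* (at sample size $n$) if $w\le n$ and every set $\{w>z\}$ is a union of at most $k$ intervals. A loss, proper or not, is *smooth* if $v\mapsto\ell(k_\ell(v),0)-\ell(k_\ell(v),1)$ is $2$-Lipschitz.

Square loss is $1$-modal. Log loss, clipped to $[1/n,1-1/n]$ and divided by $\log n$, is $2$-modal up to an additive constant, and has $\omega_\ell(\alpha)\le\alpha$.

**Theorem 2.4 (Main theorem).** Let $\mathcal L_0\subset\mathcal L_{\rm BV}$ be a finite, possibly empty, list of explicitly given losses. There is an oracle-efficient learner, with running time also polynomial in $|\mathcal L_0|$, that uses $n$ samples and returns a deterministic predictor $p$. Put
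$$
\alpha_g=\frac{d+\log(1+|\mathcal L_0|)}{nP_g}.
$$
With probability at least $1-\delta$, the following hold simultaneously for all $g\in\mathcal G$ and $\ell\in\mathcal L_{\rm BV}$.

- **(a)** $\mathrm{Exc}_{\ell,g}(p)\le\tilde O\big(\sqrt{\mathrm{OPT}_{\ell,g}\,\alpha_g}+\alpha_g\big)$.
- **(b)** If $\ell\in\mathcal L_0$, then $\mathrm{Exc}_{\ell,g}(p)\le\tilde O\big(\omega_\ell(\alpha_g)+\alpha_g\big)$.
- **(c)** If $\ell$ is $k$-modal, then $\mathrm{Exc}_{\ell,g}(p)\le k\cdot\tilde O\big(\omega_\ell(\alpha_g)+\alpha_g\big)$.
- **(d)** If $\ell$ is smooth, then $\mathrm{Exc}_{\ell,g}(p)\le\tilde O(\alpha_g^{2/3})$.

Both $\mathrm{OPT}$ and $\mathrm{Exc}$ are at most $1$. Hence (a), with $\mathcal L_0=\emptyset$, gives an $\varepsilon$-panpredictor from $\tilde O(d/\varepsilon^2)$ samples. The list $\mathcal L_0$ accommodates improper losses, such as logistic loss on scores. For $\alpha\le1$ we have $\omega_\ell(\alpha)\ge\alpha\,\omega_\ell(1)$, so the additive term in (b) and (c) does not change the rate of any fixed nontrivial loss.

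### 2.2 Sign Prediction

A *template* is an efficiently computable function $\tau:\mathcal X\times A\to[0,1]$. A finite list $\mathcal T$ of templates generates the *tests*
$$
f(x)=g(x)\,\tau(x,h(x)),\qquad g\in\mathcal G,\ h\in\mathcal H,\ \tau\in\mathcal T.
$$

**Definition 2.5 (Sign prediction).** Given a pivot $m:\mathcal X\to[0,1]$, a function $s:\mathcal X\to\{\pm1\}$ is a *$\kappa$-sign predictor* for $\mathcal T$ if, for every test $f$ and each $b\in\{\pm1\}$,
$$
\mathbb E\Big[\mathbf 1[s(x)=b]\,\Big(b\,(m(x)-y)f(x)-\sigma^2(m(x))f(x)^2\Big)\Big]\le\kappa.
$$

The first term is the profit from betting against the decision $b$. The second is a variance charge, paid only where that decision is made. The sign of $\mathbb E[y\mid x]-m(x)$ is a $0$-sign predictor.

We use three facts about tests.

- **(F1)** Any objective $\sum_i F_i(f(x_i))$ with $F_i(0)=0$ can be maximized over tests with $|\mathcal T|$ oracle calls.
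- **(F2)** On $n$ points, the tests take at most $|\mathcal T|(n+1)^{d_G}(nM+1)^{d_H}$ distinct vectors of values.
- **(F3)** There is a *net* of $(nM)^{O(d)}$ pairs, independent of the sample and the templates, with the following property. For each $(g,h)$, some pair in the net generates the same tests outside a set of mass $1/n$.

For (F2), apply Sauer's lemma to $\mathcal G$ and then, for each trace of a group $g$, to the sets $\{(x,a):g(x)=1,\ h(x)\ge a\}$. For (F3), apply Haussler's covering bound [23] to $\mathcal G$ at radius $1/(2n)$. Then, for each group in that cover, apply it to the same sets at radius $1/(2nM)$, with $a$ uniform on $A$. The net is used only in the analysis.

## 3 Reducing Panprediction to Sign Prediction

### 3.1 Binary Search

Assume $n\ge4$. Let $N=2^J$ be the least power of two with $N\ge n^2$, and let $\nu=1/(2N)$.

> **Algorithm 1 (Binary search).** Set $I_0(x)=[0,1]$. For $j=1,\dots,J$:
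> 1. Write $I_{j-1}(x)=[l_j(x),r_j(x)]$, and let $m_j(x)$ be its midpoint.
> 2. Using fresh samples, learn a sign predictor $s_j$ for the pivot $m_j$ and the templates $\mathcal T_j$ below.
> 3. Let $I_j(x)$ be the left half of $I_{j-1}(x)$ if $s_j(x)=-1$, and the right half otherwise.
>
> Return $p(x)$, the midpoint of $I_J(x)$.

For a loss $\ell$, put
$$
u_a=\ell(a,0)-\ell(a,1),\qquad u(v)=u_{k_\ell(v)},\qquad \rho=\sup_a u_a-\inf_a u_a\le2.
$$
Thus $\ell(a,v)=\ell(a,0)-vu_a$. Adding the optimality inequalities for $k_\ell(v)$ and $k_\ell(v')$ shows that $u(\cdot)$ is nondecreasing. Let $v_j(x)=m_j(x)-\nu$, and define the *slabs*
$$
S_j(x)=\big(u(v_j(x)),\ u(r_j(x)-\nu)\big],\qquad S_j'(x)=\big[u(l_j(x)+\nu),\ u(m_j(x)+\nu)\big).
$$

A *window loss* is a proper loss whose curvature is the indicator of an interval with endpoints in $\{0,1/N,\dots,1\}$. A *run* is a set of consecutive elements of $A$. For every scale $\lambda\in\{1/2,1/4,\dots,1/N\}$, the list $\mathcal T_j$ contains:

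- **(T1)** $\lambda\,\mathbf 1[I_{j-1}(x)=I]\,\mathbf 1[a\in U]$, for each dyadic interval $I$ of length $2^{1-j}$ and each run $U$.
- **(T2)** $\frac\lambda\rho\,\big|S_j(x)\cap(-\infty,u_a)\big|$ and $\frac\lambda\rho\,\big|S_j'(x)\cap(u_a,\infty)\big|$, for each window loss and each loss in $\mathcal L_0$ with $\rho>0$. Here $|\cdot|$ denotes length.

The list has size polynomial in $n$, $M$, and $|\mathcal L_0|$.

### 3.2 From Sign Predictors to Panpredictors

**Theorem 3.1.** Suppose that $\kappa\ge1/n$ and each $s_j$ is a $\kappa$-sign predictor. Then $p$ satisfies (a)–(d) of Theorem 2.4, with $\kappa/P_g$ in place of $\alpha_g$ and hidden factors $O(\log^2n)$.

We split the excess risk among the levels of the search (Lemma 3.2). We then bound one level using (T1) (Lemma 3.3) or (T2) (Lemma 3.4). Fix $\ell,g,h$, and put $\alpha=\kappa/P_g\ge1/n$.

Define the convex function
$$
\Lambda(t)=\sup_{q\in[0,1]}\big\{\ell(k_\ell(q),q)+qt\big\},
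$$
and let $\theta_t\in[0,1]$ be its right derivative. Since $\ell(k_\ell(q),q)\le\ell(a,0)-qu_a$ for all $a$, we have
$$
\Lambda(u_a)\le\ell(a,0),\qquad \Lambda(u(v))=\ell(k_\ell(v),0)\ge0. \tag{1}
$$
At $t=u(v)$ the supremum is attained by $q=v$. So $v$ is a subgradient there, and
$$
t\ge u(v)\quad\Longrightarrow\quad\theta_t\ge v. \tag{2}
$$

Let $r=\ell(k_\ell(p(x)),y)-\ell(h(x),y)$. By (1),
$$
r\le\int_{u(p(x))}^{u_{h(x)}}(y-\theta_t)\,dt. \tag{3}
$$
Hence $r\le r^++r^-$, where $r^+=r\,\mathbf 1[u_{h(x)}>u(p(x))]$ and $r^-=r\,\mathbf 1[u_{h(x)}<u(p(x))]$. Exchanging the two labels replaces $(y,p,u,s_j)$ by $(1-y,1-p,-u,-s_j)$ and exchanges the two kinds of slabs. It preserves our hypotheses and exchanges $r^+$ with $r^-$. It therefore suffices to bound $\mathbb E[g\,r^+]$.

**Lemma 3.2.** Define
$$
E_{j,t}=\{g(x)=1,\ s_j(x)=-1,\ t\in S_j(x),\ u_{h(x)}>t\},\qquad Y_j=\int_{-1}^1\mathbb E\big[\mathbf 1_{E_{j,t}}(y-\theta_t)\big]\,dt.
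$$
Then $\mathbb E[g\,r^+]\le\rho\nu P_g+\sum_{j=1}^JY_j$.

*Proof.* Fix $x$, and consider the levels at which the search moves left. At the first such level $r_j=1$. At each later one, $r_j$ equals the pivot of the preceding left move. The pivot of the last left move is $p(x)+\nu$, and $p(x)=1-\nu$ if there is no left move. So the slabs of these levels partition $(u(p(x)),u(1-\nu)]$. For $t>u(1-\nu)$, (2) gives $y-\theta_t\le\nu$. Split the integral in (3) accordingly and take expectations. ∎

For $f\in[0,1]$, the map $\theta\mapsto(y-\theta)f-\sigma^2(\theta)f^2$ is nonincreasing and $2$-Lipschitz on $[0,1]$. So for any test $f$ and any $\theta(x)\in[0,1]$ with $\theta(x)\ge v_j(x)$ on the support of $f$,
$$
\mathbb E\Big[\mathbf 1[s_j=-1]\big((y-\theta)f-\sigma^2(\theta)f^2\big)\Big]\le\kappa+2\nu\le2\kappa. \tag{4}
$$

**Lemma 3.3.** For every scale $\lambda$,
$$
Y_j\le2\lambda\,\mathbb E[g\,\ell(h(x),y)]+16\kappa/\lambda.
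$$
If $\ell$ is smooth, then also $Y_j\le2\lambda^2P_g+8\kappa/\lambda$.

*Proof.* The set $\{a\in A:u_a>t\}$ is a union of $k_t$ maximal runs. Each run after the first begins where $a\mapsto u_a$ crosses $t$ upward. This map has variation at most $2$, so $\int_{-1}^1k_t\,dt\le4$.

Distinct intervals $I_{j-1}$ have disjoint slabs, because $u$ is monotone. Thus $t\in S_j(x)$ holds for at most one value of $I_{j-1}(x)$. On that interval $v_j$ is constant, and $\theta_t\ge v_j$ by (2). Apply (4) to the $k_t$ corresponding tests of type (T1), add, and divide by $\lambda$. For either choice $\theta\in\{\theta_t,v_j\}$, this gives
$$
\mathbb E[\mathbf 1_{E_{j,t}}(y-\theta)]\le\lambda\sigma^2(\theta)\Pr(E_{j,t})+2k_t\kappa/\lambda. \tag{5}
$$

Let $T_t=\mathbb E[\mathbf 1_{E_{j,t}}(y-\theta_t)]$ and $Q_t=\theta_t\,\mathbb E[\mathbf 1_{E_{j,t}}(1-y)]$. Then $\sigma^2(\theta_t)\Pr(E_{j,t})=Q_t+\theta_tT_t$. Since $\lambda\le1/2$, (5) gives $T_t\le2\lambda Q_t+4k_t\kappa/\lambda$. On $E_{j,t}$ we have $u(p(x))<t<u_{h(x)}$, so by (1),
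$$
\int Q_t\,dt\le\mathbb E\Big[g\,(1-y)\big(\Lambda(u_{h(x)})-\Lambda(u(p(x)))\big)_+\Big]\le\mathbb E[g\,\ell(h(x),y)].
$$
Integrating the bound on $T_t$ proves the first claim.

For the second, (5) with $\theta=v_j$ gives
$$
T_t\le\mathbb E\big[\mathbf 1_{E_{j,t}}(\lambda+v_j-\theta_t)\big]+2k_t\kappa/\lambda\le\lambda\Pr(E_{j,t},\ \theta_t<v_j+\lambda)+2k_t\kappa/\lambda.
$$
If $t\in S_j(x)$ and $\theta_t<v_j+\lambda$, then (2) gives $u(v_j)<t\le u(\min\{1,v_j+\lambda\})$. For a smooth loss this interval has length at most $2\lambda$. Integrate over $t$. ∎

**Lemma 3.4.** If $\ell$ is a window loss or belongs to $\mathcal L_0$, then $Y_j\le P_g\big(17\,\omega_\ell(\alpha)+8\rho\alpha\big)$.

*Proof.* If $\rho=0$, the slabs are empty. Otherwise write $v=v_j(x)$, $\sigma^2=\sigma^2(v)$, $\omega=\omega_\ell(\alpha)$, and $f=|S_j(x)\cap(-\infty,u_{h(x)})|\le\rho$. Then $Y_j=\mathbb E[g\,\mathbf 1[s_j=-1]\,Z]$, where
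$$
Z=fy-\Lambda(u(v)+f)+\Lambda(u(v)).
$$
Using any $q\in[0,1]$ in the supremum that defines $\Lambda(u(v)+f)$, we get $Z\le f(y-q)+R_\ell(q,v)$.

Let $\lambda$ be the largest scale with $4\lambda\omega\le\rho\alpha$. One exists, because $R_\ell(q,v)\le(q-v)(u(q)-u(v))\le\rho$ and $\alpha/4\ge1/N$. Put $\mu=\lambda/\rho$, so that $1/\mu\le4\rho+8\omega/\alpha$.

Choose $q=v+2\mu f\sigma^2$. Since $2\mu f\le1$, Definition 2.2 gives
$$
R_\ell(q,v)\le\omega\big(1+4\mu^2f^2\sigma^2/\alpha\big)\le\omega+\mu f^2\sigma^2.
$$
Therefore $Z\le f(y-v)-\mu f^2\sigma^2+\omega$. The function $g\mu f$ is a test of type (T2), so (4) yields $Y_j\le2\kappa/\mu+P_g\omega$. Substitute $\kappa=\alpha P_g$. ∎

*Proof of Theorem 3.1.* Take $h$ optimal for $(\ell,g)$ and apply Lemma 3.2. Part (a) follows from Lemma 3.3, with $\lambda$ within a factor two of $\min\{1/2,\sqrt{\alpha/\mathrm{OPT}_{\ell,g}}\}$. Part (d) is trivial for $\alpha>1$. Otherwise it follows from the same lemma, with $\lambda$ within a factor two of $\alpha^{1/3}$.

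For a window loss or a listed loss, and for *every* $h$, Lemmas 3.2 and 3.4 give
$$
\mathbb E[r\mid g=1]\le CJ\big(\omega_\ell(\alpha)+\rho\alpha\big). \tag{6}
$$
This proves (b).

For (c), a proper loss with curvature $w$ satisfies
$$
r=\int_{p(x)}^{h(x)}(y-\theta)\,w(\theta)\,d\theta,\qquad R_\ell(q,v)=\int_v^q(q-\theta)\,w(\theta)\,d\theta.
$$
So $r$ is linear in $w$, and the modulus is monotone in $w$. Write $w=\int_0^n\mathbf 1[w>z]\,dz$. Shrink each component of $\{w>z\}$ to a possibly empty window $U$, which changes its regret by at most $2/N$.

The window loss of $U$ has $\rho=|U|$. Its modulus is at most $\omega_\ell(\alpha)/z$, since $z\mathbf 1_U\le w$ almost everywhere. Its modulus is also at most $\alpha$, since its cost $R(q,v)$ is at most $(q-v)^2/2$. Apply (6) to the at most $k$ windows at height $z$ and integrate. As $\int w\le2$, we obtain
$$
\mathrm{Exc}_{\ell,g}(p)\le CJ\big(k\alpha+k\,\omega_\ell(\alpha)\log n+2\alpha\big)+2kn/N.
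$$
The last term is at most $2k\alpha$. ∎

## 4 Sign Prediction Algorithms via a Doubling Race

**Theorem 4.1.** For any efficiently computable pivot and any template list $\mathcal T$, there is an oracle-efficient learner, with running time also polynomial in $|\mathcal T|$, that uses $n$ samples and returns a deterministic function $s$. With probability at least $1-\delta$, it is a $\kappa$-sign predictor with $\kappa=\tilde O\big((d+\log|\mathcal T|)/n\big)$.

The proof has three steps. The base learner pays a variance charge everywhere. The race confines the charge to the decision being tested. The last step removes randomness.

We use $O(\log n)$ independent batches of size $n$, which affects only logarithmic factors. Throughout,
$$
\bar d=d\log(nM)+\log(|\mathcal T|/\delta).
$$

### 4.1 The Base Learner

Here an example is a pair $(w,\zeta)$. The context $w$ consists of $x$ and some auxiliary data, and $\zeta\in\{-1,0,1\}$. Templates may depend on $w$ and take values in $[-1,1]$. Facts (F1)–(F3) are unaffected. We write $\varphi$ for these signed tests. For $s\in\{\pm1\}$, put
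$$
\psi_s(a)=a\,\mathbf 1[sa<0]=(a-s|a|)/2.
$$

First suppose that $w_1,\dots,w_r$ are known, with $r\le n$, and that fixed labels $\zeta_i\in\{\pm1\}$ are revealed in order. Write $\varphi_i=\varphi(w_i)$ and
$$
G_i(\varphi)=\sum_{j\le i}\zeta_j\psi_{s_j}(\varphi_j)-2\sum_{j\le r}\varphi_j^2.
$$

> **Algorithm 2 (Prediction in round $i$).** Repeat at most $n$ times:
> 1. Draw fresh uniform signs $\epsilon_j$, and find a test $\varphi$ maximizing $G_{i-1}(\varphi)+2\sum_{j>i}\epsilon_j\varphi_j$.
> 2. With probability $|\varphi_i|$, output $s_i=\operatorname{sign}(\varphi_i)$ and stop.
>
> If no attempt stops, output $s_i=1$.

**Lemma 4.2.** $\mathbb E\max_\varphi G_r(\varphi)\le C\bar d$.

*Proof.* Let $\Phi_i=\mathbb E_\epsilon\max_\varphi\big[G_i(\varphi)+2\sum_{j>i}\epsilon_j\varphi_j\big]$. Since $\cosh(2a)\le e^{2a^2}$, Jensen's inequality bounds $\Phi_0$ by the logarithm of the number of value vectors. By (F2), this is $O(\bar d)$.

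Condition on the first $i-1$ rounds. For a function $U$ on tests, define the convex functional
$$
\Psi(U)=\mathbb E_\epsilon\max_\varphi\Big[G_{i-1}(\varphi)+2\sum_{j>i}\epsilon_j\varphi_j+U(\varphi)\Big].
$$
Let $\mu$ be the law of the test found in step 1, and take $U(\varphi)=\zeta_i\psi_{s_i}(\varphi_i)$. Then $\Psi(-U)\ge\Psi(0)-\mathbb E_\mu U$. Together with convexity, this gives
$$
\Phi_i=\Psi(U)\le\Psi(U)+\Psi(-U)-\Psi(0)+\mathbb E_\mu U\le\tfrac12\big(\Psi(2U)+\Psi(-2U)\big)+\mathbb E_\mu U.
$$
Write the two maxima in $\Psi(2U)+\Psi(-2U)$ as one ma ximum over pairs $(\varphi,\varphi')$. We have $U(\varphi)-U(\varphi')\le|\varphi_i-\varphi_i'|$, and the absolute value can be dropped by symmetry of the pair. Hence $\Phi_i\le\Phi_{i-1}+\mathbb E_\mu U$.

Put $\beta=\mathbb E_\mu|\varphi_i|$, so that $\mathbb E_\mu U=\zeta_i(\mathbb E_\mu\varphi_i-s_i\beta)/2$. Given that some attempt stops, $s_i$ has mean $\mathbb E_\mu\varphi_i/\beta$, and so $\mathbb E_\mu U$ has mean zero. The remaining event contributes at most $\beta(1-\beta)^n\le1/n$. Sum over the rounds. ∎

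For a multiset $S$ of examples and a query $w$, define a random sign $s(S;w)$ as follows. Discard the examples with $\zeta=0$, add $w$, and order the resulting points uniformly at random. Run Algorithm 2 until it predicts at $w$, and return that prediction.

Given a sample of size $n$, the *base rule* draws $t$ uniformly from $\{1,\dots,n\}$ and returns $s(S_{<t};w)$, where $S_{<t}$ consists of the first $t-1$ examples. We call its random choices its *seed*.

**Lemma 4.3.** With probability at least $1-\delta$ over an i.i.d. sample, every signed test satisfies
$$
\mathbb E\big[\zeta\,\psi_s(\varphi(w))-4|\zeta|\,\varphi(w)^2\big]\le C\bar d\,\frac{\log n}{n},
$$
where $s$ is the output of the base rule, and the expectation is over a fresh example and seed.

*Proof.* Fix $\varphi$. Draw $s_t=s(S_{<t};w_t)$ using independent seeds, and put
$$
P_t=\zeta_t\psi_{s_t}(\varphi(w_t)),\qquad V_t=|\zeta_t|\,\varphi(w_t)^2,\qquad X_t=(P_t-3V_t)/16.
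$$
Since $P_t^2\le V_t\le1$, we have $X_t^2\le V_t/16$. Thus
$$
X_t-X_t^2\ge(P_t-4V_t)/16,\qquad X_t+X_t^2\le(P_t-2V_t)/16.
$$

For any adapted sequence with $|X_t|\le1$, the inequality $e^a\le1+a+a^2$ makes $\exp\sum_t\big(X_t-\mathbb E[X_t+X_t^2\mid\text{past}]\big)$ a supermartingale. By Markov's inequality, its exponent exceeds $z$ with probability at most $e^{-z}$.

Apply this to $-X_t$ in the forward direction. Then apply it to $X_t$ in the reverse direction, where the past $\mathcal F_t$ consists of the multiset $S_{\le t}$ and all later examples and seeds. This is a filtration as $t$ decreases. The sequence is adapted to it, because $s_t$ uses $S_{<t}$ only as a multiset. With probability at least $1-2e^{-z}$, we conclude that
$$
\sum_t\mathbb E[P_t-4V_t\mid S_{<t}]\le\sum_t\mathbb E[P_t-2V_t\mid\mathcal F_t]+32z.
$$
The left side is $n$ times the quantity in the lemma.

Given $\mathcal F_t$, example $t$ is uniform in $S_{\le t}$. Consider one complete run of Algorithm 2 on the examples of $S_{\le t}$ with nonzero label, in random order. Each such example $i$ receives a prediction with the law of $s(S_{\le t}\setminus\{i\};w_i)$, and examples with label zero contribute nothing. Lemma 4.2 therefore gives $\mathbb E[P_t-2V_t\mid\mathcal F_t]\le C\bar d/t$.

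Sum over $t$. Take $z=C\bar d$ and a union bound over the templates and the net. By (F3), passing to all tests costs $O(1/n)$. ∎

### 4.2 The Doubling Race

Return to nonnegative tests and a pivot $m$. For each example, set $\zeta=\operatorname{sign}(y-m(x))$ with probability $|y-m(x)|$, and $\zeta=0$ otherwise. Given $(x,y)$, the means of $\zeta$ and $|\zeta|$ are $y-m$ and $|y-m|$. Let $N=2^J$ be as in Section 3.

> **Algorithm 3 (Doubling race at a point $x$).** Set $W_{+1}=W_{-1}=1/N$. For stages $i=1,\dots,2J$:
> 1. Set the stakes $e_{i,b}=\min\{W_b,\ 1-W_{+1}-W_{-1}\}$ for $b\in\{\pm1\}$.
> 2. Obtain a vote $b$ from the $i$-th base rule, and add $e_{i,b}$ to $W_b$.
>
> Output $b$ with probability $W_b$.

The context $w$ at stage $i$ consists of $x$ and the seeds of the earlier stages, so the stakes are functions of $w$. We train the $i$-th base rule on a fresh batch, giving each example independent seeds. Its signed tests are
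$$
\varphi(w)=-\frac{b\,e_{i,b}(w)\,f(x)}{8J},\qquad b\in\{\pm1\},\ f\text{ a test}.
$$

**Lemma 4.4.** The final weights sum to $1$. Let $\pi_b(x)$ be the probability that the race outputs $b$ at $x$. With probability at least $1-\delta$, all tests $f$ and both signs $b$ satisfy
$$
\mathbb E\Big[\pi_b(x)\big(b(m-y)f-|y-m|f^2\big)\Big]\le\kappa_0:=C\bar d\,\frac{\log^3n}{n}.
$$

*Proof.* Until the weights sum to $1$, each stage either brings their sum to $1$ or doubles their product. The product starts at $2^{-2J}$ and never exceeds $1/4$. This proves the first claim.

Condition on the earlier batches and apply Lemma 4.3 at each stage, with failure probability $\delta/(2J)$. After multiplication by $8J$, it gives
$$
\mathbb E\Big[-b\zeta f\,e_{i,b}\,\mathbf 1[\text{vote}_i=b]-\frac{1}{2J}|\zeta|f^2e_{i,b}^2\Big]\le CJ\bar d\,\frac{\log n}{n}.
$$
Let $W_b$ now denote the final weight. For every choice of seeds,
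$$
\sum_ie_{i,b}\,\mathbf 1[\text{vote}_i=b]=W_b-\frac1N,\qquad e_{i,b}^2\le e_{i,b}\le W_b.
$$
Summing over the $2J$ stages gives
$$
\mathbb E\big[W_b(-b\zeta f-|\zeta|f^2)\big]\le CJ^2\bar d\,\frac{\log n}{n}+\frac1N.
$$
The seeds are independent of $(x,y,\zeta)$, and $\mathbb E[W_b\mid x]=\pi_b(x)$. The claim follows. ∎

### 4.3 Deterministic Sign Prediction

We will choose the seed by hashing $x$. A frequent context can contribute a large variance charge in expectation and none after its seed is fixed. We prevent this by truncating tests at such contexts before running the race.

**Lemma 4.5.** An oracle-efficient learner returns a deterministic $s$ such that, with probability at least $1-\delta$, all tests $f$ and both signs $b$ satisfy
$$
\mathbb E\Big[\mathbf 1[s=b]\big(b(m-y)f-2|y-m|f^2\big)\Big]\le\tilde O(\bar d/n). \tag{7}
$$

*Proof.* Round the templates down to multiples of $1/N$. This changes (7) by $O(1/N)$.

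*Counts.* Let $\hat n(x,y)$ be the counts in a fresh batch, and let $L=\lceil C\log(n/\delta)\rceil$. With probability at least $1-\delta/3$,
$$
\big|\sqrt{\hat n(x,y)}-\sqrt{nD(x,y)}\big|\le\sqrt L\quad\text{for all }(x,y).
$$
For the at most $n$ pairs with $nD(x,y)\ge1$, this follows from Bernstein's inequality. Any other pair has count at least $L$ with probability at most $nD(x,y)/L!$, and these bounds sum to at most $n/L!$. Condition on this event.

At each $x$, define
$$
P=nD(x,1)(1-m(x)),\qquad Q=nD(x,0)\,m(x),\qquad V=P+Q.
$$
Define $\hat P,\hat Q,\hat V$ in the same way from the counts. The square root of each estimate is within $\sqrt L$ of the square root of its target. Moreover, $n$ times the left side of (7) equals $\sum_xZ_x(f)$, where
$$
Z_x(f)=\mathbf 1[s(x)=b]\big(b(Q-P)f-2Vf^2\big).
$$

*Truncation.* Call $x$ *decided* if $|\sqrt{\hat P}-\sqrt{\hat Q}|>2\sqrt L$. At such a point, set $s(x)=\operatorname{sign}(\hat P-\hat Q)$. This is also the sign of $P-Q$, so $Z_x(f)\le0$. At an undecided point, $|\sqrt P-\sqrt Q|\le4\sqrt L$, and hence
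$$
|P-Q|\le6\sqrt{LV}. \tag{8}
$$

Let $f'(x)=f(x)$ if $x$ is undecided and $f(x)\sqrt{\hat V}\le4\sqrt L$, and let $f'(x)=0$ otherwise. This operation acts on templates. If it changes $f$ at an undecided point, then $f\sqrt V>3\sqrt L$, and (8) gives $Z_x(f)\le0$. Thus $Z_x(f)\le Z_x(f')$ everywhere.

We also have $f'\sqrt V\le5\sqrt L$. Together with (8), this yields
$$
|Z_x(f')|\le16\sqrt{LV}\,f'\,\mathbf 1[s(x)=b]\le80L. \tag{9}
$$

*Hashing.* Train the race on the truncated templates, with failure probability $\delta/3$. Its acceptance probabilities and final weights are multiples of $1/(8JN^2)$. Its complete seed can therefore be taken uniform on a finite set $\Omega$ of polynomial bit length.

Let $k$ be an even integer of order $C\bar d$. Draw a random polynomial of degree less than $k$ over a binary field of size at least $\max\{2^B,n|\Omega|\}$. Evaluating it at $x$, reading the result as an integer, and reducing modulo $|\Omega|$ gives $k$-wise independent seeds. Each is within total variation $1/n$ of uniform. At an undecided $x$, let $s(x)$ be the output of the race with this seed.

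Fix $f$ and $b$, and put $\Sigma=\sum_x\Pr[s(x)=b]\,Vf'^2$, where the probability is over the polynomial. Lemma 4.4 gives
$$
\mathbb E\sum_xZ_x(f')\le n\kappa_0+O(1)-\Sigma.
$$
By (9), the variances sum to at most $256L\Sigma$. For independent summands, Bernstein's inequality bounds the $L^k$ norm of the centered sum by $C(\sqrt{kL\Sigma}+kL)$. The $k$-th moment is the same under $k$-wise independence. By Markov's inequality, the centered sum is at most $\Sigma+CkL$ with probability at least $1-e^{-k}$.

On this event, $\sum_xZ_x(f)\le n\kappa_0+CkL$. Take a union bound over the signs, the templates, and the net, and apply (F3). ∎

*Proof of Theorem 4.1.* For binary $y$ we have $|y-m|=2\sigma^2(m)+(1-2m)(y-m)$. The expression in parentheses in (7) therefore equals
$$
b(m-y)\big(f+2b(1-2m)f^2\big)-4\sigma^2(m)f^2. \tag{10}
$$
For each template value $F\in[0,1]$ and sign $b$, the equation $f+2b(1-2m)f^2=F/16$ has a solution $f\in[0,F/8]$. This produces two new templates from each original one. Since $4f^2\le F^2/16$, expression (10) is at least $\big(b(m-y)F-\sigma^2(m)F^2\big)/16$. Apply Lemma 4.5 to the new templates. ∎

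*Proof of Theorem 2.4.* Run Algorithm 1, using Theorem 4.1 at each level with $\lfloor n/J\rfloor$ samples and failure probability $\delta/J$. The pivot and templates of a level depend only on earlier levels. Theorem 3.1 and the inequality $\omega_\ell(K\alpha)\le K\omega_\ell(\alpha)$ give the bounds.

For efficiency, store the intervals and stakes of all training points. Evaluating $p(x)$ then runs each of the $O(\log^2n)$ base rules once. By (F1), each run makes $O(n^2|\mathcal T_j|)$ oracle calls. Training requires at most one such evaluation per example. ∎

## 5 Lower Bounds

The first lower bound shows that the modulus is the right rate. It applies to computationally unbounded learners.

**Proposition 5.1.** Fix $\ell\in\mathcal L_{\rm BV}$, integers $n,d'\ge1$, and $\gamma\in(0,1/2]$. For each choice $(d_H,d_G)\in\{(d',0),(1,d')\}$, there are classes satisfying Assumption 2 with the following property. For every learner, even one that knows $\ell$ and outputs actions directly, there is a distribution under which all groups have mass $\gamma$ and
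$$
\mathbb E\max_g\mathrm{Exc}_{\ell,g}\ge c\,\omega_\ell\big(d'/(n\gamma)\big).
$$

So oracle efficiency costs only logarithmic factors in the setting of [1], and for every fixed loss covered by Theorem 2.4(c). The second lower bound shows that this does not extend to all losses with fast rates.

**Theorem 5.2 (A statistical–computational gap).** There is $c>0$ such that the following holds for all integers $K,Q\ge2$ and $d\ge(\log Q)/c$, with $\mathcal G=\{\mathcal X\}$. There is a family $\mathcal L_K\subset\mathcal L_{\rm BV}$ of $2^K$ smooth losses, each with $\omega_\ell(\alpha)\le\alpha$. Consider any learner that accesses $\mathcal H$ only through the oracle, makes at most $Q$ calls in training and one prediction combined, and uses
$$
n\le\frac{c\,dK^3}{\log Q}
$$
samples. Then its expected excess risk is at least $c/K^2$ for some $\ell\in\mathcal L_K$, some distribution, and some class with $|\mathcal H|\le2^d$ and $M=2K$.

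Take $\varepsilon$ to be a small constant times $K^{-2}$. Theorem 2.4(b) with $\mathcal L_0=\mathcal L_K$ uses $\tilde O(d/\varepsilon+\varepsilon^{-3/2})$ samples and exponentially many calls. With polynomially many calls, and $d$ at least logarithmic as above, $\tilde\Omega(d/\varepsilon^{3/2})$ samples are necessary. Theorem 2.4(d) shows that this many suffice. Both lower bounds are proved in Appendix A.

## 6 Connections to Omniprediction and Multi-group Learning

### 6.1 Omniprediction

With $\mathcal G=\{\mathcal X\}$, Theorem 2.4 gives a deterministic oracle-efficient omnipredictor. It has excess risk $\tilde O(\sqrt{d/n})$ for all bounded-variation losses and, simultaneously, $\tilde O(d/n)$ for square loss and clipped log loss. The class $\mathcal H$ need not be convex or contain the Bayes predictor. For real-valued classes, our oracle is more expressive than the thresholded oracle of [5].

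### 6.2 Multi-group Learning

Take $A=\{0,1\}$ and $\ell(a,y)=|a-y|$. By Theorem 2.4(a), the classifier $\mathbf 1[p(x)>1/2]$ has conditional excess error at most $\varepsilon$ on $g$ once
$$
n\ge\tilde O\Big(\frac{d\,(\mathrm{OPT}_{\ell,g}+\varepsilon)}{P_g\,\varepsilon^2}\Big).
$$
This improves the dependence on group mass in [11] from quadratic to linear, with the same oracle. When $\mathrm{OPT}_{\ell,g}=0$, it gives the group-realizable rate sought in [12], up to logarithmic factors, for arbitrary VC classes of groups. Unlike the classifier of [11], ours calls the oracle during evaluation.

Panprediction implies multi-group learning [1]. Algorithm 1 gives a reduction in the opposite direction, and this lets us remove evaluation-time calls at the worst-case rate.

We use Theorem 1.1(a) of [11]. For groups and binary hypotheses of total VC dimension $d'$ on a computably ordered domain, it uses $\tilde O(d'/\varepsilon^2)$ samples and polynomially many pair-oracle calls. With probability $1-\delta$, it returns a deterministic classifier, evaluated without the oracle, whose conditional excess error on each group is at most $\varepsilon$ divided by the group's mass. No other result in this paper depends on it.

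**Theorem 6.1.** An oracle-efficient learner uses $\tilde O(d/\varepsilon^2)$ samples and returns a deterministic predictor $p$ that is evaluated without the oracle. With probability at least $1-\delta$, it satisfies $P_g\,\mathrm{Exc}_{\ell,g}(p)\le\varepsilon$ for all $\ell\in\mathcal L_{\rm BV}$ and $g\in\mathcal G$.

*Proof.* Run Algorithm 1 with $N=\Theta(1/\varepsilon')$. At level $j$, relabel each example by a random sign with mean $y-m_j(x)$. Apply the cited learner with accuracy $\varepsilon'$, the two constant classifiers, and the groups
$$
f(x)=g(x)\,\mathbf 1[I_{j-1}(x)=I]\,\mathbf 1[h(x)\in U]
$$
for dyadic intervals $I$ and runs $U$. By (F2), these have VC dimension $\tilde O(d)$, and (F1) implements their pair oracle.

Comparison with the constant $-b$ gives $\mathbb E[f\,\mathbf 1[s_j=b]\,b(m_j-y)]\le\varepsilon'$. In the proof of Lemma 3.3 we then have $T_t\le k_t\varepsilon'+\nu$. Lemma 3.2 and its mirror image yield $P_g\,\mathrm{Exc}_{\ell,g}(p)=O(\varepsilon'\log N)$. Choose $\varepsilon'=\tilde\Theta(\varepsilon)$. ∎

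Replacing $\varepsilon$ by $\varepsilon\sqrt\gamma$, where $\gamma=\min_gP_g$, gives an $\varepsilon$-panpredictor from $\tilde O(d/(\gamma\varepsilon^2))$ samples. This matches the bound that [1] obtained by enumeration for randomized predictors.

## 7 Discussion

An ERM oracle suffices for sample-optimal panprediction, and for the fast rates of the standard losses. Theorem 5.2 shows that it does not suffice for all fast rates at once. Several questions remain.

- Can the adaptive guarantees of Theorem 2.4 be obtained without oracle calls during evaluation? It would be enough to prove Lemma 4.3 for a rule that makes none.
- Does a weighted square-loss regression oracle suffice for the fast rates in Theorem 2.4(c)?
- Which logarithmic factors are necessary, and how few oracle calls suffice? We have optimized neither.

## A Deferred Proofs from Section 5

### A.1 Proof of Proposition 5.1

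We use Assouad's method. Let $\alpha=d'/(16n\gamma)$, and choose $(v,z)$ attaining at least half of $\omega_\ell(\alpha)$. Put
$$
q_\pm=v\pm z\sigma^2(v),\qquad \pi=\min\Big\{1,\frac{\alpha}{z^2\sigma^2(v)}\Big\},\qquad R=R_\ell(q_+,v).
$$
Create $d'$ pairs of points, with each point having mass $\gamma\pi/d'$. In each pair, an independent fair coin decides which point has label mean $q_+$, and the other has mean $q_-$. Add a filler point of mass $\gamma(1-\pi)$ and mean $v$. Put the remaining mass on a point outside all groups.

Every group contains the filler, and every hypothesis predicts $k_\ell(v)$ there. The two constructions are as follows.

- For $(d',0)$, the only group contains the first point of each pair. The hypotheses assign $k_\ell(q_+)$ or $k_\ell(q_-)$ to these points in all possible ways.
- For $(1,d')$, the groups contain one point from each pair, in all possible ways. The two hypotheses predict $k_\ell(q_+)$ and $k_\ell(q_-)$, respectively, on all pairs.

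In both cases, the first points of the pairs are covered by at most two groups on which some hypothesis is Bayes optimal. Let $\mathrm{reg}_i$ be the learner's conditional regret at the first point of pair $i$. Then
$$
\max_g\mathrm{Exc}_{\ell,g}\ge\frac{\pi}{2d'}\sum_i\mathrm{reg}_i.
$$

Fix all coins except the $i$-th. Compare either resulting sample law to the law in which pair $i$ has mean $v$ at both points. The KL divergence is at most $2n\gamma\pi z^2\sigma^2(v)/d'\le1/8$. By Pinsker's inequality, the two sample laws are within total variation $1/2$ of each other.

For any action $a$, its regrets under $q_+$ and $q_-$ sum to
$$
2\ell(a,v)-\sum_\pm\ell(k_\ell(q_\pm),q_\pm)\ge R_\ell(q_+,v)+R_\ell(q_-,v)\ge R.
$$
Hence $\mathbb E\,\mathrm{reg}_i\ge R/4$. On average over the coins, the largest excess risk is at least
$$
\pi R/8\ge\omega_\ell(\alpha)/16\ge\omega_\ell(16\alpha)/256.\qquad∎
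$$

### A.2 Proof of Theorem 5.2

We hide the best hypothesis among random decoys and show that the oracle rarely returns it. We first need a variant of Montgomery-Smith's estimate for Rademacher sums [24].

**Lemma A.1.** For each $w\in\mathbb R^{\mathcal X}$ and $t\ge1$, there is a threshold $T(w)$ with the following properties.

1. A uniform sign vector $\chi$ satisfies $\Pr[\langle w,\chi\rangle\ge T(w)]\ge e^{-Ct^2}$.
2. If a random sign vector $\chi$ satisfies $\mathbb Ee^{\langle a,\chi\rangle}\le e^{s^2\|a\|_2^2/2}$ for all $a$, then $\Pr[\langle w,\chi\rangle>T(w)]\le e^{-t^2/(2s^2)}$.

*Proof.* If $w$ has at most $t^2$ nonzero entries, take $T(w)=\|w\|_1$. Otherwise choose $\tau>0$ so that the vector $a$ obtained by clipping $w/\tau$ to $[-1,1]$ has $\|a\|_2=t$. Set $T(w)=\langle w,a\rangle$.

For every sign vector, $\langle w-\tau a,\chi\rangle\le\langle w-\tau a,a\rangle$. So $\langle w,\chi\rangle>T(w)$ implies $\langle a,\chi\rangle>t^2$. The second property follows from the Chernoff bound.

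For the first, round each entry of $a$ of magnitude above $1/2$ to its sign, obtaining $a'$. The product law with mean $a'$ has KL divergence at most $\|a'\|_2^2\le4t^2$ from uniform. Under this law, $\langle w,\chi\rangle$ has mean at least $T(w)$. Its nonconstant coordinates have bias at most $1/2$, so its fourth central moment is at most $C$ times its squared variance. By Hölder's inequality, it reaches its mean with probability at least an absolute constant $c_0>0$. By data processing, this event has uniform probability at least $\exp(-(4t^2+\log2)/c_0)$. ∎

**The losses.** Put $\Delta=1/(8K)$ and $\theta_i=\frac14+\frac{i-1/2}{2K}$ for $i\in[K]$. For $\xi\in\{\pm1\}^K$, let $\phi_\xi:[0,1]\to[0,1]$ reflect $[\theta_i-\Delta,\theta_i+\Delta]$ about its center whenever $\xi_i=-1$, and fix all other points. Define
$$
\ell_\xi(a,y)=(\phi_\xi(a)-y)^2/3.
$$
The map $\phi_\xi$ is an involution with variation at most $1+4K\Delta=3/2$. So $\ell_\xi\in\mathcal L_{\rm BV}$ and $k_{\ell_\xi}=\phi_\xi$. After post-processing, every $\ell_\xi$ is one third of square loss. It is therefore smooth, with modulus at most $\alpha$.

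**The instance.** Let $x$ be uniform on $\mathcal X=[K]\times[100(n+1)^2]$, and call its first coordinate $i$ its *block*. For a sign vector $\chi$, let $h_\chi(x)=\theta_i+\Delta\chi(x)$.

Draw $\xi\in\{\pm1\}^K$ and $\beta\in\{\pm1\}^{\mathcal X}$ uniformly and independently. Let the label mean be $\eta(x)=\theta_i+\Delta\beta(x)$, and put $\chi^*(x)=\xi_i\beta(x)$. The class consists of $2^d-1$ independent uniform *decoys* $h_\chi$, followed by $h_{\chi^*}$. The oracle breaks ties in this order.

Since $\phi_\xi\circ h_{\chi^*}=\eta$, the excess risk of $p$ for $\ell_\xi$ is $\mathbb E(p-\eta)^2/3$. Hypotheses take only two values at each point, so every oracle query maximizes a linear function $\langle w,\chi\rangle$.

**The posterior.** Draw the sample and a test point $x_0$. With probability at least $0.98$, all these contexts are distinct and each block contains at most $2n/K+10K^2$ sample points. Condition on such a sample.

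The entries of $\beta$ remain independent. Their means $\bar\beta(x)$ vanish off the sample and have magnitude at most $4\Delta$ on it. The vector $\xi$ remains uniform and independent of $\beta$. Writing $a_i$ and $\bar\beta_i$ for restrictions to block $i$, Hoeffding's lemma gives
$$
\mathbb Ee^{\langle a,\chi^*\rangle}\le\prod_ie^{\|a_i\|_2^2/2}\cosh\langle a_i,\bar\beta_i\rangle\le e^{s^2\|a\|_2^2/2},
$$
where
$$
s^2=1+\max_i\|\bar\beta_i\|_2^2\le C(1+n/K^3)\le2Cc\,d/\log Q.
$$

**The oracle does not reveal $\chi^*$.** Mark a uniformly random set of $\lceil2^{d/2}\rceil$ decoys. Compare three runs of training followed by prediction at $x_0$, all using the same sample and coins. Run 0 uses the unmarked decoys, run 1 uses all decoys, and run 2 uses the whole class.

Run 1 is independent of the marks. For small enough $c$, it returns a marked decoy with probability at most $Q\lceil2^{d/2}\rceil/(2^d-1)\le0.01$. Otherwise runs 0 and 1 coincide.

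Given the sample, the queries of run 0 are independent of $\chi^*$ and of the values of the marked decoys. Apply Lemma A.1 with $t^2=c_1d$, where $c_1$ is an absolute constant such that $e^{-Ct^2}\ge2^{-d/4}$. For each query $w$:

- no marked decoy reaches $T(w)$ with probability at most $\exp(-2^{d/4})$;
- $\chi^*$ exceeds $T(w)$ with probability at most $\exp(-c_1d/(2s^2))$.

For small enough $c$, both bounds are at most $1/(100Q)$. Outside these events, $\chi^*$ never strictly beats all decoys. So all three runs coincide with probability at least $0.95$.

In run 0, if $x_0$ is not in the sample, the prediction is independent of $\beta(x_0)$. It then misses $\eta(x_0)$ by at least $\Delta$ with probability at least $1/2$. The actual learner therefore does so with probability at least $1/3$. Its expected excess risk is at least $\Delta^2/9$ on average over the instance, and hence on some instance. ∎
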